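\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\X{{\bf X}}\def\Y{{\bf Y}}\def\Z{{\bf Z}}\def\A{{\bf A}}\def\R{{\bf R}}\def\M{{\bf M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hV}{\widehat V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp normal approximation of Schott's statistic for arbitrary marginals, with an extension to dependent coordinates}
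\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schott's statistic is the squared Frobenius norm of the sample correlation matrix of $p$ variables observed $n$ times. \citet{CPW} proved that it is asymptotically normal for i.i.d.\ regularly varying data under a growth condition on $p$. We allow each variable its own arbitrary distribution. For independent variables, the studentized statistic is asymptotically normal if and only if a Lindeberg functional $\Lambda_n$ tends to zero, and its Kolmogorov distance to the normal law is at most $C(\Lambda_n+n^{-1/2})$ with an absolute constant. This gives the exact convergence rate for every tail index $\alpha<3$. It also gives the sharp bound $C(n/p+n^{-1/2})$, uniformly over all marginals. The proof uses the quasirandomness of the alternating group, and applies to any sum of permutation invariant pairwise statistics. We further prove a central limit theorem for locally dependent variables without moment assumptions. For a moving average with $p\asymp n$, the transition of the variance moves from $\alpha=3$ to $\alpha=4$.
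\end{abstract}

\noindent\textbf{Keywords:} Berry--Esseen bound, Heavy tails, Local dependence, Quasirandom group, Schott's statistic

\medskip
\noindent\textbf{Mathematics Subject Classification:} 60F05, 62H10, 62G10

\section{Introduction}
Let $\Z_1,\ldots,\Z_n$ be independent copies of $\Z=(Z_1,\ldots,Z_p)$, and let $\X_i=(X_{i1},\ldots,X_{in})^\top$ be the $i$th column of the data matrix. The hypothesis of interest is
\[
H_0:\ Z_1,\ldots,Z_p\text{ are independent}.
\]
Put $N=n-1$ and $\Pi={\bf I}_n-\one\one^\top/n$. Pearson's sample correlation matrix is
\[
\R=(r_{ij}),\qquad r_{ij}=\Y_i^\top\Y_j,\qquad \Y_i=\Pi\X_i/\|\Pi\X_i\|.
\]
The statistic of \citet{Schott} and its null mean are
\[
T=\tr(\R^2)=p+2\sum_{i<j}r_{ij}^2,\qquad \mu_n=p+p(p-1)/N.
\]
The tails of the data enter through
\begin{equation}\label{eq:Vn}
S_{ki}=\sum_{s=1}^nY_{is}^k,\qquad \beta_k=\frac1p\sum_{i=1}^p\E S_{ki}\quad(k=4,6),\qquad V_n=\frac{2p^2\beta_4^2}{n}+\frac{4p^2}{n^2}.
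\end{equation}
Our starting point is the following central limit theorem (CLT).

\begin{theorem}[Theorem 2.5 of \citealp{CPW}]\label{thm:CPW}
Let the $X_{is}$ be i.i.d.\ with $P(|X_{11}|>x)\sim x^{-\alpha}l(x)$, where $\alpha>0$ and $l$ is slowly varying. Let $n,p\to\infty$ with
\[
\frac{p^2\beta_4^2}{n}\to\infty\ \ (\alpha<3),\qquad
\frac np\,\frac{l(\sqrt n)}{l^2(\sqrt n)+2}\to0\ \ (\alpha=3),\qquad
\frac{n^{5-\alpha}l^2(\sqrt n)}{p^2}\to0\ \ (3<\alpha\le5).
\]
Then $(T-\mu_n)/\sqrt{V_n}\stackrel d\to N(0,1)$.
\end{theorem}

We have written their normalization, and their condition for $\alpha<3$, in an asymptotically equivalent form. The two terms of $V_n$ exchange dominance at $\alpha=3$.

For $p\asymp n$, Schott's Gaussian result had been extended to finite fourth moments by \citet{Gao}, and to regularly varying tails with $x^3P(|X_{11}|>x)\to0$ by \citet{Li}. \citet{JP} studied the equivalent Bingham statistic for $\alpha<2$. For symmetric data and the uncentered matrix, \citet{HHS} removed the growth condition when $\alpha>3$, and found a Poisson type limit at the critical dimension when $\alpha\in(0,3)\setminus\{2\}$. These heavy-tailed results assume independent coordinates with one common regularly varying law, and they are limit theorems without error bounds. The hypothesis $H_0$, however, says nothing about the marginals.

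Under $H_0$, $T-\mu_n$ is a degenerate U-statistic. The general CLTs for such statistics are due to \citet{Hall} and \citet{deJong}. The quantitative version of \citet{DP} involves the fourth cumulant and an influence term of order at least $p^{-1/2}$. The closest precedent we know for our general bound is the CLT for the number of monochromatic edges of a randomly coloured graph \citep{BDM}, for which \citet{Fang} proved a Wasserstein bound uniform over graphs. That count is one instance of Theorem \ref{thm:general} below.

This paper removes the assumptions on the marginals from Theorem \ref{thm:CPW}, finds the accuracy of the normal approximation, and then relaxes independence.

The idea of the proof is as follows. Under $H_0$ we may apply an independent random even permutation to each column and condition on the data. Each $r_{ij}$ becomes an invariant kernel on the alternating group. Every nontrivial irreducible representation of this group has dimension at least $N$. Hence the operator norm of a centered invariant kernel is at most $N^{-1/2}$ times its $L^2$ norm. This multiplicity argument is due to \citet{SX}, \citet{Gowers} and \citet{BNP}. We apply it to the kernels $\exp(\ii t r_{ij}^2)$ and remove the pairs one at a time from the characteristic function, as in the counting lemma for graph limits \citep{Lovasz}. The point is that the $\binom p2$ errors add up to a bound free of $p$. A second order expansion and a separate high frequency estimate then give the Kolmogorov bound without logarithmic loss.

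The contributions are the following.
\begin{enumerate}
\item For arbitrary marginals, which may vary with $i$ and $n$, we give a Berry--Esseen bound and a necessary and sufficient condition for the CLT (Theorem \ref{thm:main}).
\item We show that the conclusion of Theorem \ref{thm:CPW} holds whenever $V_n\to\infty$ or $n\beta_4^2\to0$. For $\alpha<3$, the error of the studentized statistic has exact order $V_n^{-1/2}+n^{-1/2}$ (Theorem \ref{thm:rate}).
\item The Berry--Esseen bound holds with $r_{ij}^2$ replaced by any permutation invariant measure of association, with or without ties (Theorem \ref{thm:general}).
\item We prove a CLT with an error bound for locally dependent coordinates, and show that dependence can move the critical tail index (Theorem \ref{thm:dep} and Proposition \ref{prop:MA}).
\end{enumerate}

Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise. We write $a\asymp b$ if $a/b$ stays bounded away from $0$ and $\infty$. We put $\psi(x)=\min(x^2,|x|^3)$. The Kolmogorov and Wasserstein distances between the law of $\xi$ and $N(0,1)$ are $d_K(\xi)$ and $d_W(\xi)$.

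\section{Main results}
We always take $n\ge8$ and $p\ge3$. A constant column, for which correlations are undefined, is replaced by an independent standard Gaussian vector.

\begin{assumption}\label{ass}
The columns $\X_1,\ldots,\X_p$ are independent, and the entries of each column are exchangeable. Their laws may depend on $i$, $n$ and $p$.
\end{assumption}

This holds for every population satisfying $H_0$.

\subsection{Independent coordinates with arbitrary distributions}
Let $\pi_1,\ldots,\pi_p$ be independent and uniform on the group $G$ of even permutations of $\{1,\ldots,n\}$, and independent of the data. A star marks quantities computed from the columns $\pi_i\X_i$, and $\E_*$ is expectation given the data. Define
\begin{equation}\label{eq:Vhat}
u_i=\frac{nS_{4i}-1}{n-2},\qquad v_i=\frac{n-2}{n-1}-u_i,\qquad
\hV=2\sum_{i\ne j}\left\{\frac{u_iu_j}{n-1}+\frac{2v_iv_j}{n(n-3)}\right\},
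\end{equation}
and $H_k=n^{-1}\sum_{i\ne j}S_{ki}S_{kj}$.

\begin{proposition}\label{prop:var}
For every data matrix, $\E_*T^*=\mu_n$ and $\var_*(T^*)=\hV\ge c(H_4+p^2/n^2)$.
\end{proposition}

Permutation moments of a correlation coefficient go back to \citet{Pitman}; see also Proposition A3.6 of \citet{CPW}. We studentize with $\hV$ and set
\[
W_n=\frac{T-\mu_n}{\hV^{1/2}},\qquad
\Lambda_n=\sum_{i<j}\E\,\psi\left(\frac{2(r_{ij}^2-1/N)}{\hV^{1/2}}\right).
\]
Thus $\Lambda_n\to0$ is Lindeberg's condition for the summands of $W_n$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass},
\[
d_K(W_n)\le C(\Lambda_n+n^{-1/2}).
\]
If $n,p\to\infty$ at any relative rate, then $W_n\stackrel d\to N(0,1)$ if and only if $\Lambda_n\to0$.
\end{theorem}

The next theorem makes the bound explicit and shows that it is attained.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold.
\begin{itemize}
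\item[(i)] For all $n$ and $p$,
\[
d_K(W_n)\le C\left(\frac1{\sqrt n}+\min\left\{\frac1{\sqrt{V_n}},\ \frac1p+n\beta_4^2,\ \frac{1+n^2\beta_6^2}p\right\}\right)
\le C\left(\frac1{\sqrt n}+\frac np\right).
\]
\item[(ii)] If $n,p\to\infty$ and $\min(V_n^{-1},n\beta_4^2)\to0$, then $\hV/V_n\to1$ in probability and $(T-\mu_n)/\sqrt{V_n}\stackrel d\to N(0,1)$.
\item[(iii)] If $n\to\infty$, $V_n\to\infty$, and both $n\beta_4^2$ and $\beta_6/\beta_4$ are bounded away from zero, then
\[
d_K(W_n)\asymp V_n^{-1/2}+n^{-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Regularly varying data]\label{rem:RV}
For the data of Theorem \ref{thm:CPW}, the orders of $\beta_4$ and $\beta_6$ are given in Lemma \ref{lem:RV}. The hypotheses of that theorem give $V_n\to\infty$ if $\alpha<3$, and $n\beta_4^2\to0$ if $\alpha>3$. For $\alpha=3$ they say that $n\beta_4^2/\{(1+n\beta_4^2)V_n\}\to0$. So (ii) contains Theorem \ref{thm:CPW}, and needs no growth condition for $\alpha>3$.

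When $V_n\to\infty$, part (iii) applies to every $\alpha<3$, and to $\alpha=3$ with $l\asymp1$. In particular,
\[
d_K(W_n)\asymp\frac1{\sqrt n}+
\begin{cases}
\sqrt n/p,&\alpha<2,\\
n^{(\alpha-1)/2}/\{p\,l(\sqrt n)\},&2<\alpha<3,\\
n/p,&\alpha=3,\ l\asymp1.
\end{cases}
\]
Hence Student's $t(3)$ distribution attains the uniform bound in (i) whenever $p/n\to\infty$. For lighter tails, (i) gives the upper bound $C(n^{-1/2}+p^{-1})$, plus $n^{3-\alpha+o(1)}\min(1,n/p)$ if $3<\alpha\le4$. Here $C$ depends on the distribution, and we do not claim a matching lower bound.
\end{remark}

\subsection{General pairwise statistics}
Call a function $F$ on $G\times G$ an \emph{invariant kernel} if $F(zx,zy)=F(x,y)$ for all $x,y,z\in G$. Let $\phi$ be any statistic of two columns that is unchanged when the $n$ observations are reordered. For fixed data, $(x,y)\mapsto\phi(x\X_i,y\X_j)$ is an invariant kernel.

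\begin{theorem}\label{thm:general}
For $i<j$, let $g_{ij}=g_{ij}(\pi_i,\pi_j)$ be real invariant kernels with $\E g_{ij}=0$ and $\sum_{i<j}\E g_{ij}^2=1$. Put $W=\sum_{i<j}g_{ij}$ and $\Lambda=\sum_{i<j}\E\psi(g_{ij})$. Then
\begin{align}
\Big|\E e^{\ii tW}-\prod_{i<j}\E e^{\ii tg_{ij}}\Big|&\le\sqrt{2/N}\,|t|^3,\qquad t\in\mathbb R,\label{eq:dec}\\
d_K(W)&\le C(\Lambda+n^{-1/2}).\label{eq:BE}
\end{align}
\end{theorem}

By \eqref{eq:dec}, as $n\to\infty$ the sum $W$ has the same limit laws as a sum of mutually independent copies of the $g_{ij}$. Apart from the term $n^{-1/2}$, \eqref{eq:BE} is the classical bound for independent summands \citep{Feller}. Theorem \ref{thm:rate}(iii) shows that neither term can be reduced in order. The restriction to even permutations is needed. On the full symmetric group, the kernels $\operatorname{sgn}(\pi_i)\operatorname{sgn}(\pi_j)$ give a chi-square limit.

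\subsection{Dependent coordinates}
A graph on $\{1,\ldots,p\}$ is a \emph{dependency graph} for $\Z$ if $(Z_i)_{i\in I}$ and $(Z_j)_{j\in J}$ are independent whenever $I$ and $J$ are disjoint and no edge joins them. Independent blocks of bounded size and $m$-dependent sequences have such graphs of bounded degree. Adjacent coordinates may depend on each other in any way. We keep the notation \eqref{eq:Vn}, which involves the marginals only.

\begin{theorem}\label{thm:dep}
Let $\Z_1,\ldots,\Z_n$ be i.i.d., and let $\Z$ have a dependency graph of maximal degree at most $D$. Suppose $\sigma^2=\var(T)>0$, and put $\gamma=1+p\beta_4/\sigma^2$. With constants depending only on $D$,
\begin{equation}\label{eq:dep}
d_W\left(\frac{T-\E T}\sigma\right)\le C\left(\frac\gamma\sigma+\frac{\gamma^{3/2}}{\sqrt n}\right),
\end{equation}
and $cV_n-1\le\sigma^2\le C(V_n+p\beta_4)$ for $n\ge C$.
\end{theorem}

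Since $p\beta_4\le\sqrt{nV_n}$, the right side of \eqref{eq:dep} tends to zero if $n\to\infty$ and $V_n/\sqrt n\to\infty$. So for bounded $D$ and $p/n^{5/4}\to\infty$, the CLT holds with no other assumption on the population. The term $p\beta_4$ can dominate the variance, as the next result shows.

\begin{proposition}\label{prop:MA}
Let $Z_i=\xi_i+\theta\xi_{i+1}$ with $\theta\ne0$, where the $\xi_i$ are i.i.d.\ and $P(|\xi_1|>x)\sim x^{-\alpha}l(x)$ with $2<\alpha<4$. If $n,p\to\infty$ and $V_n+pn^{1-\alpha/2}l(\sqrt n)\to\infty$, then
\[
\sigma^2\asymp V_n+pn^{1-\alpha/2}l(\sqrt n),\qquad
d_W\left(\frac{T-\E T}\sigma\right)=O(\sigma^{-1}+n^{-1/2}).
\]
\end{proposition}

For $p\asymp n$, this variance has order $n^{2-\alpha/2}l(\sqrt n)$. For $\alpha>4$ it is bounded, by Theorem \ref{thm:dep}. The transition in this model is therefore at $\alpha=4$.

\section{Application}
We record two consequences for testing $H_0$.

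\subsection{Unknown and unequal marginal distributions}
Reject $H_0$ when $W_n$ exceeds a standard normal quantile. The variance $\hV$ can be computed in $O(np)$ operations and needs no estimate of a tail index. By Theorem \ref{thm:rate}(i), the size differs from the nominal level by at most $C(n/p+n^{-1/2})$, uniformly over the whole null hypothesis. The data may mix continuous, discrete, light-tailed and heavy-tailed variables.

\subsection{Rank statistics for discrete distributions}
The CLTs of \citet{LD} for sums of rank correlations assume continuous marginals. \citet{CPW} point out the lack of results for tied data. Columns of midranks satisfy Assumption \ref{ass} under $H_0$, so our results apply to Spearman's correlation matrix.

Suppose no marginal has an atom of mass above $1-2\eta$, where $\eta>0$. By Hoeffding's inequality, with probability at least $1-e^{-2\eta^2n}$ the groups of tied values in a given column have sizes $t_a\le(1-\eta)n$. The centered midranks then have sum of squares $(n^3-\sum_at_a^3)/12\ge\eta n^3/12$, so $Y_{is}^2\le3/(\eta n)$. Hence $\beta_6\le9(\eta n)^{-2}+e^{-2\eta^2n}$. For $W_n$ computed from midranks, Theorem \ref{thm:rate}(i) gives
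\[
d_K(W_n)\le C_\eta(p^{-1}+n^{-1/2}).
\]

\section*{Appendix}
\setcounter{section}{0}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}
\def\thesection{A\arabic{section}}
We first collect moment estimates and then prove Theorem \ref{thm:general}. The independent and dependent cases follow.

\section{Moments of self-normalized variables}
Note that $1/n\le S_{4i}\le1$ and $S_{4i}^2\le S_{6i}\le S_{4i}$. Put
\[
\A_i=\Y_i\Y_i^\top-\Pi/N,\qquad h_{ij}=\langle\A_i,\A_j\rangle=r_{ij}^2-1/N,
\]
with the trace inner product. Each $\A_i$ lies in the space $\mathcal H$ of symmetric matrices with zero trace and zero row sums. This space is the orthogonal sum of
\[
\mathcal H_1=\{\Pi\diag(z)\Pi:\one^\top z=0\},\qquad
\mathcal H_2=\{\M\in\mathcal H:M_{ss}=0\text{ for all }s\},
\]
of dimensions $d_1=n-1$ and $d_2=n(n-3)/2$. These are the inequivalent, absolutely irreducible representations $(n-1,1)$ and $(n-2,2)$ of the symmetric group \citep{JK}.

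Let $P_1,P_2$ be the projections onto them. The matrix $\Pi\diag(z)\Pi$ has diagonal $(1-2/n)z$ and squared norm $(1-2/n)\|z\|^2$. Therefore
\begin{equation}\label{eq:P1}
\langle P_1\A_i,\A_k\rangle=\frac n{n-2}\Big(\sum_sY_{is}^2Y_{ks}^2-\frac1n\Big),\qquad
\|P_1\A_i\|^2=u_i,\qquad\|P_2\A_i\|^2=v_i.
\end{equation}
Since $n\ge8$, the images of any six points have the same law under a uniform even permutation as under a uniform permutation. So if the law of $(\Y_i,\Y_k)$ is invariant under the simultaneous action of $G$, Schur's lemma gives
\begin{equation}\label{eq:Schur}
\E\A_i=0,\qquad\E(\A_i\otimes\A_k)=\sum_{a=1,2}\frac{\E\langle P_a\A_i,\A_k\rangle}{d_a}P_a.
\end{equation}
In particular, for distinct $i,j,k$,
\begin{equation}\label{eq:23}
\E_*h_{ij}^{*2}=\frac{u_iu_j}{d_1}+\frac{v_iv_j}{d_2},\qquad
\E_*h_{ij}^*h_{jk}^*h_{ki}^*=\frac{u_iu_ju_k}{d_1^2}+\frac{v_iv_jv_k}{d_2^2}.
\end{equation}

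\begin{proof}[Proof of Proposition \ref{prop:var}]
Given the data, the $h_{ij}^*$ with $i<j$ are centered and uncorrelated. The mean and variance follow from \eqref{eq:23}. We have $u_i,v_i\ge0$ and $u_i+v_i\ge2/3$. So at least $p/2$ indices have $u_i\ge1/3$, or at least $p/2$ have $v_i\ge1/3$. Thus $\hV\ge cp^2/n^2$. Finally, $S_{4i}\le u_i+1/n$ gives $H_4\le\hV+3p^2/n^2$.
\end{proof}

\begin{lemma}\label{lem:mom}
For $i\ne j$ and $\lambda>0$,
\begin{gather}
\E_*|h_{ij}^*|^3\le C(S_{6i}S_{6j}/n+n^{-3}),\qquad
\E_*h_{ij}^{*3}\ge cS_{6i}S_{6j}/n-Cn^{-3},\label{eq:third}\\
\E_*\psi(\lambda h_{ij}^*)\le C(\lambda^3n^{-3}+\lambda^2S_{4i}S_{4j}/n).\label{eq:trunc}
\end{gather}
\end{lemma}

\begin{proof}
Write $y_s=Y_{is}^*$. A monomial of degree six in $k$ distinct $y_s$ has mean $O(n^{-k})$, as in Proposition A3.4 of \citet{CPW}. If all exponents are at least two, this follows from exchangeability and $\sum y_s^2=1$. If $y_k$ has exponent one, we may replace it by the average of $y_k,\ldots,y_n$, which is $-(y_1+\cdots+y_{k-1})/(n-k+1)$, and use induction on $k$. For $k=2$, each of $|\E_*y_1^5y_2|$, $\E_*y_1^4y_2^2$ and $|\E_*y_1^3y_2^3|$ is at most $S_{4i}/(nN)$. Expanding the sixth power gives
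\[
\E_*r_{ij}^{*6}=S_{6i}S_{6j}/n+O(S_{4i}S_{4j}n^{-2}+n^{-3}).
\]
Here $S_{4i}S_{4j}n^{-2}$ is at most the geometric mean of $S_{6i}S_{6j}/n$ and $n^{-3}$. Now \eqref{eq:third} follows from $|h|^3\le r^6+N^{-3}$ and $h^3\ge r^6/8-2N^{-3}$.

For \eqref{eq:trunc}, write $\sqrt n\,r_{ij}^*=\sum_sa_{s\pi(s)}$, where $a_{st}=\sqrt nY_{is}Y_{jt}$ and $\pi$ is uniform on $G$. Split this sum as $\zeta'+\zeta''$, where $\zeta''$ contains the terms with $|a_{st}|>1$. The numbers $\nu_k=n^{-1}\sum_{s,t}|a_{st}|^k1\{|a_{st}|>1\}$ increase with $k$, and satisfy $\nu_2\le1$ and $\nu_4\le nS_{4i}S_{4j}$. Hence
\[
\E_*(\zeta'')^4\le C(\nu_4+\nu_3\nu_1+\nu_2^2+\nu_2\nu_1^2+\nu_1^4)\le CnS_{4i}S_{4j}.
\]
Also $|\E_*\zeta'|\le\nu_1\le1$. Bernstein's inequality for a uniform permutation \citep[Chapter 4]{BDR} states that, if $|b_{st}|\le1$ and $n^{-1}\sum b_{st}^2\le1$, then $\sum_sb_{s\pi(s)}$ deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2/(1+x)}$. Passing to $G$ at most doubles this probability, so $\E_*(\zeta')^6\le C$. It remains to use $|h_{ij}^*|\le2\{(\zeta')^2+(\zeta'')^2\}/n+1/N$.
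\end{proof}

\begin{lemma}\label{lem:RV}
Let each column be an i.i.d.\ sample from a fixed law with $P(|X|>x)\sim x^{-\alpha}l(x)$, and let $k\in\{4,6\}$. Then $\beta_k\asymp1$ for $\alpha<2$, $\beta_k\asymp n^{1-\alpha/2}l(\sqrt n)$ for $2<\alpha<k$, $\beta_k=n^{1-k/2+o(1)}$ for $\alpha=k$, and $\beta_k\asymp n^{1-k/2}$ for $\alpha>k$. For $\alpha=2$, $\beta_6\asymp\beta_4=n^{o(1)}$.
\end{lemma}

\begin{proof}
For the uncentered vector $\Y^0=\X_1/\|\X_1\|$, these are the orders of $\E\|\Y^0\|_k^k$; see \citet{AT} and Proposition A1.3 of \citet{CPW}. We show that centering does not change them. If $\E X^2<\infty$, shift so that $\E X=0$. With bars denoting sample means,
\[
|\overline X|\le\big|\overline{X1_{|X|\le K}}\big|+\big(\overline{X^2}\cdot\overline{1_{|X|>K}}\big)^{1/2}.
\]
Fix a small $\delta>0$ and take $K$ large. Apply Hoeffding's inequality to the two bounded averages and to a high truncation of $X^2$. Since either $\E X=0$ or $\E X^2=\infty$, we get $|\overline X|\le\delta(\overline{X^2})^{1/2}$ outside an exponentially small event. Then $\|\Y^0-\Pi\Y^0\|_k\le\delta n^{1/k-1/2}\le\delta\|\Y^0\|_k$ and $\|\Pi\Y^0\|^2\ge1-\delta^2$. So $S_{k1}=(1+O(\delta))\|\Y^0\|_k^k$.
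\end{proof}

\section{Proof for general pairwise statistics}
The first lemma is the multiplicity bound credited in the Introduction. It rests on the classical fact that, for $n\ge6$, every nontrivial irreducible complex representation of $G$ has dimension at least $N$ \citep{JK}.

\begin{lemma}\label{lem:mix}
Let $G$ act on two probability spaces, preserving their measures. Let $\Theta(x,y)$ be square integrable, with $\Theta(zx,zy)=\Theta(x,y)$ for $z\in G$ and $\sum_{z\in G}\Theta(x,zy)=0$. Then the integral operator with kernel $\Theta$ has norm at most $N^{-1/2}\|\Theta\|_2$. This applies to every centered invariant kernel on $G\times G$.
\end{lemma}

\begin{proof}
The operator $\Theta^*\Theta$ commutes with $G$, annihilates invariant functions, and has trace $\|\Theta\|_2^2$. If it is nonzero, its top eigenspace is a representation of $G$ with no nonzero fixed vector. That eigenspace therefore has dimension at least $N$.
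\end{proof}

Let $\cK$ be the set of unordered pairs $e=ij$, which we call edges. Put $\sigma_e^2=\E g_e^2$ and $s_i^2=\sum_j\sigma_{ij}^2$, so that $s_i\le1$ and $\sum_is_i^2=2$. Splitting $\E g_e^2$ at $|g_e|=1$ gives
\begin{equation}\label{eq:cube}
\sum_e\sigma_e^3\le\sqrt2\,\Lambda.
\end{equation}
For fixed $t$, define
\begin{gather*}
F_e=e^{\ii tg_e},\qquad\varphi_e=\E F_e,\qquad\Delta_e=F_e-\varphi_e,\qquad
\delta_e^2=\E|\Delta_e|^2=1-|\varphi_e|^2\le t^2\sigma_e^2,\\
m_i=\sum_j\delta_{ij}^2,\qquad M=\sum_e\delta_e^2=\frac12\sum_im_i\le t^2.
\end{gather*}
For an edge set $\cE$, write $F_\cE$ and $\varphi_\cE$ for the products over $\cE$. By invariance, the law of $g_{ij}(x,\pi_j)$ does not depend on $x$. So the variables on the edges through any one vertex are mutually independent.

\begin{lemma}\label{lem:edge}
If $\Theta$ is a centered invariant kernel and $ij\notin\cE$, then
\[
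|\E\,\Theta(\pi_i,\pi_j)F_\cE|\le N^{-1/2}\|\Theta\|_2\min(1,\sqrt{m_im_j}).
\]
Consequently, for any edge sets $\mathcal D\subset\cE$,
\begin{equation}\label{eq:remove}
|\E F_\cE-\varphi_{\mathcal D}\E F_{\cE\setminus\mathcal D}|\le N^{-1/2}\sum_{ij\in\mathcal D}\delta_{ij}\min(1,\sqrt{m_im_j})\le\sqrt{2/N}\,|t|^3.
\end{equation}
\end{lemma}

\begin{proof}
Condition on all $\pi_k$ with $k\ne i,j$. Then $F_\cE$ is a unimodular constant times $U(\pi_i)U'(\pi_j)$, where $U$ and $U'$ are the products over the edges through $i$ and $j$. Lemma \ref{lem:mix} gives the bound $N^{-1/2}\|\Theta\|_2$. Since $\Theta$ has mean zero in each variable, we may also first subtract from $U$ and $U'$ their unconditional means. By independence of the edges through $i$,
\[
\E|U-\E U|^2=1-\prod_{ik\in\cE}(1-\delta_{ik}^2)\le m_i,
\]
and likewise for $U'$. The Cauchy--Schwarz inequality gives the first claim.

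For \eqref{eq:remove}, replace $F_e$ by $\varphi_e$ for one $e\in\mathcal D$ at a time, using $\Theta=\Delta_e$. Finally, $\sum_{ij\in\cK}\delta_{ij}\sqrt{m_im_j}\le M^{1/2}(2M^2)^{1/2}$.
\end{proof}

Taking $\mathcal D=\cE=\cK$ proves \eqref{eq:dec}. The leading correction comes from triangles. For a triangle $\triangle=\{ij,jk,ki\}$, put $\tau_\triangle=\E\Delta_{ij}\Delta_{jk}\Delta_{ki}$.

\begin{lemma}\label{lem:second}
We have $\sum_\triangle|\tau_\triangle|\le|t|^3N^{-1/2}$ and
\[
\Big|\E F_\cK-\varphi_\cK-\sum_\triangle\tau_\triangle\varphi_{\cK\setminus\triangle}\Big|\le C(t^4+t^6)(n^{-1}+n^{-1/2}\Lambda^{1/3}).
\]
\end{lemma}

\begin{proof}
The kernel $\Theta_{ijk}=\E(\Delta_{ij}\Delta_{jk}\mid\pi_i,\pi_k)$ is invariant and centered. By Lemma \ref{lem:mix},
\begin{equation}\label{eq:tri}
\|\Theta_{ijk}\|_2\le N^{-1/2}\delta_{ij}\delta_{jk},\qquad|\tau_\triangle|\le N^{-1/2}\delta_{ij}\delta_{jk}\delta_{ki}.
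\end{equation}
The first claim follows, because the cube of the matrix $(\delta_{ij})$ has trace at most $(2M)^{3/2}$.

Order the edges arbitrarily. Then $\E F_\cK-\varphi_\cK=\sum_e\varphi_{\{f<e\}}\E\Delta_eF_{\{f>e\}}$. Fix $e=ij$, labelled so that $m_j\le m_i$. Split $\{f>e\}$ into the set $\mathcal S$ of edges through $j$ and the remaining set $\mathcal R$. Expand
\[
F_{\mathcal S}=\varphi_{\mathcal S}+\sum_{jk\in\mathcal S}\varphi_{\mathcal S\setminus jk}\Delta_{jk}+R.
\]
By orthogonality, $\E|R|^2$ is the probability of at least two successes in independent trials with success probabilities $\delta_f^2$, $f\in\mathcal S$. So $\E|R|^2\le m_j^2$. We insert the three parts into $\E\Delta_{ij}F_{\mathcal S}F_{\mathcal R}$.

The constant part contributes zero, on integrating over $\pi_j$.

Since $R$ does not involve $\pi_i$, the proof of Lemma \ref{lem:edge} bounds its contribution by
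\[
N^{-1/2}\delta_{ij}m_i^{1/2}m_j\le N^{-1/2}\delta_{ij}(m_im_j)^{3/4}\le N^{-1/2}t^4\sigma_{ij}(s_is_j)^{4/3}.
\]
By H\"older's inequality and \eqref{eq:cube}, these bounds sum to at most $Ct^4n^{-1/2}\Lambda^{1/3}$.

The term $\Delta_{jk}$ gives $\E\Theta_{ijk}F_{\mathcal R}$. If $ik\notin\mathcal R$, apply Lemma \ref{lem:edge} to $\Theta_{ijk}$. If $ik\in\mathcal R$, apply it to $\Theta_{ijk}F_{ik}-\tau_\triangle$. In both cases,
\[
\big|\E\Theta_{ijk}F_{\mathcal R}-1\{ik\in\mathcal R\}\tau_\triangle\E F_{\mathcal R\setminus ik}\big|\le N^{-1}\delta_{ij}\delta_{jk}\sqrt{m_im_k}.
\]
These errors sum to at most $N^{-1}\sum_j(\sum_i\delta_{ij}\sqrt{m_i})^2\le4t^4/N$. Each triangle is retained exactly once, namely when $e$ is its first edge. By \eqref{eq:remove} and the first claim, replacing every $\E F_{\mathcal R\setminus ik}$ by $\varphi_{\mathcal R\setminus ik}$ costs at most $Ct^6/n$. The coefficient of $\tau_\triangle$ is then $\varphi_{\cK\setminus\triangle}$.
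\end{proof}

We turn to high frequencies. Symmetrize $g_e$, and use $1-\cos x\ge x^2/2-\psi(x)$ and $\psi(x-y)\le8\psi(x)+8\psi(y)$. This gives $M\ge t^2\{1-16\max(1,|t|)\Lambda\}$. Hence
\begin{equation}\label{eq:M}
M\ge t^2/2\qquad\text{if }\max(1,|t|)\le(32\Lambda)^{-1}.
\end{equation}

\begin{lemma}\label{lem:high}
Let $L=\log n$. If $n\ge C$ and $L^2\le|t|\le(32\Lambda)^{-1}$, then
\[
|\E F_\cK|\le\frac{CL^2}n+\frac C{\sqrt n}\left(|t|\Lambda+\frac{L^2}{|t|}\right).
\]
\end{lemma}

\begin{proof}
For $z_a,b_a$ in the closed unit disc, Taylor's formula along the segment joining the two vectors gives
\begin{equation}\label{eq:Taylor}
\Big|\prod_az_a-\prod_ab_a-\sum_a(z_a-b_a)\prod_{a'\ne a}b_{a'}\Big|\le\Big(\sum_a|z_a-b_a|\Big)^2.
\end{equation}
For a vertex set $J$, let $\cK_J$ be the set of edges inside $J$. For $j\in J$, put
\[
B_j=\E\Big(\prod_{i\notin J}F_{ij}\Bigm|\pi_i,\ i\notin J\Big),\qquad m_j'=\sum_{i\notin J}\delta_{ij}^2.
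\]
Integrating first over $(\pi_j)_{j\in J}$ shows that
\begin{equation}\label{eq:B}
|\E F_{\cK\setminus\cK_J}|\le\E\prod_{j\in J}|B_j|.
\end{equation}

Let $y,y'$ be independent and uniform on $G$. Then
\[
\E|B_j|^2=\E\prod_{i\notin J}\{|\varphi_{ij}|^2+\omega_i(y,y')\},\qquad
\omega_i(y,y')=\E_{\pi_i}\Delta_{ij}(\pi_i,y)\overline{\Delta_{ij}(\pi_i,y')}.
\]
Every factor lies in the unit disc, $\E\omega_i=0$, and $\|\omega_i\|_2\le N^{-1/2}\delta_{ij}^2$ by Lemma \ref{lem:mix}. Since $\E B_j=\prod_{i\notin J}\varphi_{ij}$, \eqref{eq:Taylor} yields
\begin{equation}\label{eq:Bvar}
|\E B_j|\le e^{-m_j'/2},\qquad\|B_j-\E B_j\|_2\le m_j'N^{-1/2}.
\end{equation}
If $m_j'\ge L$, take absolute values and keep only a set of factors with $\sum\delta_{ij}^2\in[L,L+1]$. Then \eqref{eq:Taylor} yields
\begin{equation}\label{eq:Bheavy}
\E|B_j|^2\le e^{-L}+e^{1-L}(L+1)N^{-1/2}+(L+1)^2/N\le CL^2/n.
\end{equation}
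Call $j$ heavy if $m_j\ge L+1$, and light otherwise.

\emph{Case 1: edges with two heavy ends carry at least half of $M$.} By \eqref{eq:cube} and \eqref{eq:M}, one such edge has $\delta_{jk}\le2\sum_e\delta_e^3/M\le C|t|\Lambda$. Take $J=\{j,k\}$, so that $m_j',m_k'\ge L$. By \eqref{eq:remove}, \eqref{eq:B} and \eqref{eq:Bheavy},
\[
|\E F_\cK|\le\delta_{jk}N^{-1/2}+\E|B_jB_k|\le C|t|\Lambda n^{-1/2}+CL^2/n.
\]

\emph{Case 2: otherwise.} Now $M'=\sum_{j\text{ light}}m_j\ge M/2\ge t^2/4$. Put each light vertex in $J$ independently with probability $q=100L/M'\le1$. The sum $m_J=\sum_{j\in J}m_j$ has mean $100L$ and variance at most $200L^2$. The sum $w_J=\sum_{e\in\cK_J}\delta_e^2$ has mean at most $q^2M'/2$. By the inequalities of Chebyshev and Markov, we can fix $J$ with
\[
50L\le m_J\le150L,\qquad w_J\le q^2M'\le CL^2/t^2\le L.
\]
By \eqref{eq:remove}, removing $\cK_J$ costs at most $N^{-1/2}w_J^{1/2}m_J\le CL^2/(|t|\sqrt n)$. For each $j\in J$,
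\[
\sum_{k\in J\setminus j}m_k'\ge m_J-2w_J-(L+1)\ge46L.
\]
Apply \eqref{eq:Taylor} with $z_j=B_j$ and $b_j=\E B_j$, and use \eqref{eq:Bvar}:
\[
\E\prod_{j\in J}|B_j|\le e^{-23L}(1+m_JN^{-1/2})+m_J^2/N\le CL^2/n.
\]
Together with \eqref{eq:B}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
It remains to prove \eqref{eq:BE}. We may assume that $n$ is large and $\Lambda\le1/32$. With $t_0=\min\{\sqrt n,(32\Lambda)^{-1}\}$, Esseen's smoothing inequality gives
\[
d_K(W)\le\frac C{t_0}+C\int_{|t|\le t_0}\frac{|\E F_\cK-e^{-t^2/2}|}{|t|}\,dt.
\]
By Lemma \ref{lem:high}, the range $L^2\le|t|\le t_0$ contributes at most $C(L^3/n+n^{-1/2})$.

For the remaining range, note that $|\varphi_e|$ and $e^{-t^2\sigma_e^2/2}$ are both at most $e^{-\delta_e^2/2}$. By \eqref{eq:M}, a product of such factors over all but at most three edges is at most $Ce^{-t^2/4}$. Also $|\varphi_e-e^{-t^2\sigma_e^2/2}|\le\E\psi(tg_e)+|t|^3\sigma_e^3$. Telescoping, and using \eqref{eq:cube} and Lemma \ref{lem:second}, we obtain
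\[
|\E F_\cK-e^{-t^2/2}|\le C(t^2+|t|^3)e^{-t^2/4}(\Lambda+n^{-1/2})+C(t^4+t^6)(n^{-1}+n^{-1/2}\Lambda^{1/3}).
\]
The first term contributes $C(\Lambda+n^{-1/2})$ to the integral. On $|t|\le L^2$, Young's inequality bounds the contribution of the second by
\[
CL^{12}(n^{-1}+n^{-1/2}\Lambda^{1/3})\le C(L^{12}n^{-1}+\Lambda+L^{18}n^{-3/4})\le C(\Lambda+n^{-1/2}).\qedhere
\]
\end{proof}

\section{Proofs for independent coordinates}
Condition on the data and take $g_{ij}=2h_{ij}^*/\hV^{1/2}$ in Theorem \ref{thm:general}. Write $W$ for their sum and $\widehat\Lambda=\sum_{i<j}\E_*\psi(g_{ij})\le1$. Permuting the entries of a column does not change $\hV$. Under Assumption \ref{ass}, $W$ therefore has the law of $W_n$, and $\E\widehat\Lambda=\Lambda_n$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Averaging \eqref{eq:BE} over the data gives the bound, and hence sufficiency.

Suppose $W_n\stackrel d\to N(0,1)$. Given the data, let $W^\circ$ be a sum of independent variables with the laws of the $g_{ij}$. By \eqref{eq:dec}, $W^\circ\stackrel d\to N(0,1)$ unconditionally. Proposition \ref{prop:var} gives $g_{ij}\ge-\eta$ with $\eta=C/p\to0$. For $x\ge-2\eta\ge-1$,
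\[
e^{-x}\le1-x+(1/2+C\eta)x^2-c\psi(x).
\]
For $x<0$ this is Taylor's formula. For $x\ge0$ it follows from $1-x+x^2/2-e^{-x}=\int_0^x(x-s)(1-e^{-s})\,ds$. Consequently,
\[
\E_*e^{-W^\circ}\le\exp(1/2+C\eta-c\widehat\Lambda),\qquad\E e^{-2W^\circ}\le C.
\]
The second bound gives uniform integrability, so $\E e^{-W^\circ}\to e^{1/2}$. The first then forces $\E e^{-c\widehat\Lambda}\to1$. As $0\le\widehat\Lambda\le1$, we get $\Lambda_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $K_k=\sum_iS_{ki}$. The summands are independent and lie in $[0,1]$, so
\begin{equation}\label{eq:K}
\var(K_k)\le\E K_k=p\beta_k,\qquad K_k^2-K_k\le nH_k\le K_k^2,\qquad\E H_k\le p^2\beta_k^2/n.
\end{equation}

(i) Lemma \ref{lem:mom} and $\hV\ge cp^2/n^2$ give
\[
\widehat\Lambda\le C/p+C\min(n^2H_4/p^2,\ n^3H_6/p^3).
\]
Taking expectations yields the second and third bounds.

For the first, $|g_{ij}|\le2\hV^{-1/2}$ gives $\widehat\Lambda\le2\hV^{-1/2}$. If $n\beta_4^2\le1$, then $\hV\ge cV_n$. If $V_n\le24$, there is nothing to prove. Otherwise $V_n\le6p^2\beta_4^2/n$ and $p\beta_4\ge2\sqrt n$. By \eqref{eq:K}, outside an event of probability at most $2/\sqrt n$ we have $K_4\ge p\beta_4/2\ge2$, and then $\hV\ge cH_4\ge cV_n$. This proves the first bound. The last inequality in (i) follows from $V_n\ge4p^2/n^2$.

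(ii) Substituting $u_i=S_{4i}+O(1/n)$ and $v_i=1+O(S_{4i})$ in \eqref{eq:Vhat} gives
\[
\hV=2H_4+4p^2/n^2+O\{p(K_4+1)/n^2\}.
\]
The error has mean at most $CV_n(n^{-1/2}+p^{-1})$. Along a subsequence with $n\beta_4^2\to0$, both $\E H_4$ and $p^2\beta_4^2/n$ are $o(V_n)$. Along a subsequence with $n\beta_4^2$ bounded away from zero, $V_n\to\infty$ forces $p\beta_4\to\infty$. Then \eqref{eq:K} gives $nH_4/(p\beta_4)^2\to1$ in probability. In both cases $\hV/V_n\to1$ in probability, and (i) gives the CLT.

(iii) Constants may now depend on the assumed lower bounds. Put $\varepsilon=V_n^{-1/2}+n^{-1/2}$. We have $p\beta_4\asymp p\beta_6\asymp\sqrt{nV_n}$ and $p/n=o(p\beta_4)$. By \eqref{eq:K}, on an event $\Omega$ of probability $1-O(\varepsilon^2)$,
\[
K_4\asymp K_6\asymp\sum_iu_i\asymp\sqrt{nV_n},\qquad\hV\asymp H_6\asymp V_n.
\]
Fix data in $\Omega$. Then $|g_e|\le C\varepsilon$ and $\widehat\Lambda\le C\varepsilon$. Put
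\[
\kappa=\sum_e\E_*g_e^3+6\sum_{i<j<k}\E_*g_{ij}g_{jk}g_{ki}.
\]
By \eqref{eq:third}, \eqref{eq:23} and $0\le u_i\le1$,
\[
\kappa\ge\frac{cH_6-Cp^2n^{-3}+cn^{-2}(nV_n)^{3/2}}{\hV^{3/2}}\ge c\varepsilon.
\]
The argument for \eqref{eq:tri} gives $\kappa\le C\varepsilon$.

For $|t|\le\varepsilon^{-1/10}$, Taylor's formula gives
\[
\log\varphi_e=-\frac{t^2\sigma_e^2}2+\frac{(\ii t)^3}6\E_*g_e^3+O(t^4\varepsilon^2\sigma_e^2),\qquad
\|\Delta_e-\ii tg_e\|_2\le Ct^2\varepsilon\sigma_e.
\]
Thus $\varphi_{\cK\setminus\triangle}=e^{-t^2/2}+O\{(1+|t|^3)\varepsilon\}$. As in \eqref{eq:tri}, replacing each $\tau_\triangle$ by $(\ii t)^3\E_*g_{ij}g_{jk}g_{ki}$ costs $O(t^4\varepsilon n^{-1/2})$ in total. Lemma \ref{lem:second} now yields
\[
\E_*e^{\ii tW}=e^{-t^2/2}\{1+(\ii t)^3\kappa/6\}+O\{(1+t^{14})\varepsilon^{4/3}\}.
\]
For $|t|>\varepsilon^{-1/10}$ the same formula is trivial. Let
\[
f(x)=xe^{-x^2/2}=(2\pi)^{-1/2}\int t\sin(tx)e^{-t^2/2}\,dt.
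\]
Integrating the expansion gives $\E_*f(W)=-c_0\kappa+O(\varepsilon^{4/3})$ on $\Omega$, with an absolute $c_0>0$. Hence $\E f(W_n)\le-c\varepsilon$ for large $n$. The function $f$ has mean zero under $N(0,1)$, so $|\E f(W_n)|\le\|f'\|_1d_K(W_n)$. This is the lower bound, and (i) is the upper bound.
\end{proof}

\section{Proofs for dependent coordinates}
In this section constants depend on $D$. Adjacency, distance and connected components refer to the dependency graph, which is also a dependency graph for $(\Y_i)$.

Let $S$ be a nonempty set of at most four vertices. Call a function of $(\Y_i)_{i\in S}$ \emph{degenerate on $S$} if it integrates to zero over the variables of each connected component of $S$. For any family $\chi_S$ of such functions,
\begin{equation}\label{eq:orth}
\E\Big(\sum_S\chi_S\Big)^2\le C\sum_S\E\chi_S^2.
\end{equation}
Indeed, $\E\chi_S\chi_{S'}=0$ unless every component of $S'$ meets $S$ or is adjacent to it. For given $S$, at most $C$ sets $S'$ have this property.

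\begin{proof}[Proof of Theorem \ref{thm:dep}]
Redefine $g_{ij}=2(r_{ij}^2-\E r_{ij}^2)/\sigma$, and put $W=\sum_eg_e$ and $\rho^2=\sum_e\E g_e^2$, where $e$ runs over all pairs. For nonadjacent $i,j$ we have $g_{ij}=2h_{ij}/\sigma$. Each $g_e$ is degenerate on $e$, so \eqref{eq:orth} gives $\rho\ge c$.

\emph{Step 1: Stein's method.} We use a decomposition in the manner of \citet{BKR}. Let $\xi_i=\frac12\sum_{j\ne i}g_{ij}$. Let $\eta_i$ be the sum of $g_e$ over the pairs containing a vertex within distance two of $i$. Degeneracy gives $\E\xi_if(W-\eta_i)=0$ for every continuous $f$. In particular, $\sum_i\E\xi_i\eta_i=1$. For a $1$-Lipschitz test function, the solution of Stein's equation has $\|f'\|_\infty\le1$ and $\|f''\|_\infty\le2$ \citep[Lemma 2.4]{CGS}. Taylor's formula then gives
\begin{equation}\label{eq:Stein}
d_W(W)\le\Big\{\var\Big(\sum_i\xi_i\eta_i\Big)\Big\}^{1/2}+\sum_i\E|\xi_i|\eta_i^2.
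\end{equation}

Let $w_i$ be the sum of $\E(g_{ij}^2\mid\Y_i)$ over the $j\ne i$ not adjacent to $i$. Put $Q=\sum_e\E g_e^4+\sum_i\E w_i^2$. Colour the graph properly with $D+1$ colours. Given $\Y_i$, the $g_{ij}$ with $j$ of one colour and not adjacent to $i$ are independent and centered. Expanding the powers within each colour, and treating the at most $D$ neighbours separately, gives
\begin{equation}\label{eq:four}
\sum_i\E\xi_i^2\le C\rho^2,\qquad\sum_i\E\eta_i^4\le CQ,\qquad\sum_i\E\Big(\sum_jg_{ij}^2\Big)^2\le CQ.
\end{equation}
So the last term of \eqref{eq:Stein} is at most $C\rho\sqrt Q$.

\emph{Step 2: the variance in \eqref{eq:Stein}.} Write $\sum_i\xi_i\eta_i=\sum_{e,f}c_{ef}g_eg_f$. Here $0\le c_{ef}\le1$, and $c_{ef}=0$ unless $e$ and $f$ are within distance two. Let $e=ij$, $f=kl$ and $S=e\cup f$. Up to relabelling there are five cases.
\begin{itemize}
\item[(a)] No component of $S$ meets both $e$ and $f$. Then $g_eg_f$ is degenerate on $S$.
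\item[(b)] $S$ is connected. Then $g_eg_f-\E g_eg_f$ is degenerate on $S$.
\item[(c)] The components are $\{i,j,k\}$ and $\{l\}$. The matrix $\E(g_{ij}\A_k)$ is a permutation invariant element of $\mathcal H$, so it is zero. Hence $g_eg_f$ is degenerate on $S$.
\item[(d)] The components are $\{i,k\}$ and $\{j,l\}$. Then $g_eg_f-\E g_eg_f$ is the sum of its conditional expectations given the two components and a term degenerate on $S$.
\item[(e)] The components are $\{i,k\}$, $\{j\}$ and $\{l\}$. Then $\vartheta=\E(g_eg_f\mid\Y_j,\Y_l)$ is degenerate on $\{j,l\}$, and $g_eg_f-\vartheta$ is degenerate on $S$.
\end{itemize}
We apply \eqref{eq:orth} to each kind of term. The terms degenerate on $S$ have second moments at most $\E g_e^2g_f^2$, so by \eqref{eq:four} they contribute at most $CQ$. In (d), the conditional expectations of $g_eg_f$ attached to one set $\{i,k\}$ have absolute sum at most $C(w_i+w_k)$. They also contribute at most $CQ$.

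In (e), fix the value of $\Y_l$ and apply the operator with kernel $g_{ij}$ to the function $\E(g_{kl}\mid\Y_i,\Y_l)$ of $\Y_i$. Lemma \ref{lem:mix} gives $\|\vartheta\|_2\le N^{-1/2}\|g_{ij}\|_2\|g_{kl}\|_2$. The terms attached to $\{j,l\}$ therefore sum to a variable with second moment at most $Cn^{-1}\sum_i\E g_{ij}^2\sum_k\E g_{kl}^2$. They contribute at most $C\rho^4/n$. We conclude that
\begin{equation}\label{eq:dWQ}
d_W(W)\le C(\rho\sqrt Q+\rho^2n^{-1/2}).
\end{equation}

\emph{Step 3: the size of $Q$.} For nonadjacent $i,j$, \eqref{eq:Schur} gives
\begin{equation}\label{eq:far}
\E(h_{ij}^2\mid\Y_i)=u_i\E u_j/d_1+v_i\E v_j/d_2.
\end{equation}
With $U=\sum_j\E u_j$, this implies $\rho^2\sigma^2\ge U(U-D-1)/d_1$. So $U\le C(1+\sqrt n\rho\sigma)$, and similarly $\sum_j\E v_j\le C(1+n\rho\sigma)$. By \eqref{eq:far} again,
\[
w_i\le C\sigma^{-2}(n^{-1}+\rho\sigma n^{-1/2})\le C(\sigma^{-2}+\rho^2/n).
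\]
Since $|g_e|\le2/\sigma$ and $\sum_i\E w_i\le2\rho^2$, we get $Q\le C\rho^2(\sigma^{-2}+\rho^2/n)$. Now \eqref{eq:dWQ} becomes
\begin{equation}\label{eq:dWrho}
d_W(W)\le C(\rho^2/\sigma+\rho^3/\sqrt n).
\end{equation}

\emph{Step 4: upper bound for the variance.} Let $r_{ij}^{(s)}$ be the correlation after deleting observation $s$. Put $x=(n/N)^{1/2}Y_{is}$ and $y=(n/N)^{1/2}Y_{js}$. Decomposing $\Y_i$ and $\Y_j$ along the $s$th column of $\Pi$ and its orthogonal complement gives
\[
r_{ij}=xy+r_{ij}^{(s)}\sqrt{(1-x^2)(1-y^2)}.
\]
If the deletion makes a column constant, the square root vanishes and the identity still holds. Hence $|r_{ij}-r_{ij}^{(s)}|\le2(Y_{is}^2+Y_{js}^2)$. The Efron--Stein inequality gives $\var(r_{ij}^2)\le C\E(S_{4i}+S_{4j})$. Using this for adjacent pairs and \eqref{eq:far} for the others,
\begin{equation}\label{eq:up}
c\sigma^2\le\rho^2\sigma^2\le C(V_n+p\beta_4).
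\end{equation}

\emph{Step 5: lower bound for the variance.} We may assume $V_n\ge1$ and $n\ge C$. Let $a_i$ and $b_i$ be the sums of $\E\langle P_1\A_i,\A_k\rangle$ and $\E\langle P_2\A_i,\A_k\rangle$ over $k$ equal or adjacent to $i$. By \eqref{eq:P1} and $h_{ik}\ge-1/N$,
\[
a_i\ge\E S_{4i}-C/n,\qquad a_i+b_i\ge1/2,\qquad\sum_ia_i^2\le Cp\beta_4,\qquad\sum_ib_i^2\le Cp.
\]
The first two inequalities imply $(\sum a_i)^2/d_1+(\sum b_i)^2/d_2\ge cV_n$.

Let $T'=\sum'h_{ij}$, where $\sum'$ runs over ordered pairs at distance at least four. For such a pair, $\E h_{ij}h_{kl}=0$ unless, after possibly swapping $k$ and $l$, $k$ is within distance one of $i$ and $l$ is within distance one of $j$. In that case $(\Y_i,\Y_k)$ and $(\Y_j,\Y_l)$ are independent. So \eqref{eq:Schur} gives
\[
\cov(T,T')=2\sum\nolimits'\left(\frac{a_ia_j}{d_1}+\frac{b_ib_j}{d_2}\right)\ge cV_n-\frac{Cp\beta_4}n\ge\frac c2V_n,
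\]
where we used $p\beta_4/n\le\sqrt{V_n/n}$. By \eqref{eq:orth} and \eqref{eq:far}, $\var(T')\le CV_n$. The Cauchy--Schwarz inequality gives $\sigma^2\ge cV_n$.

This proves the variance bounds. Since $d_W(W)\le2$, \eqref{eq:dep} is trivial if $\sigma<1$ or $n<C$. Otherwise $V_n\le C\sigma^2$, so \eqref{eq:up} gives $\rho^2\le C\gamma$, and \eqref{eq:dWrho} gives \eqref{eq:dep}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:MA}]
Constants may depend on $\theta$ and on the law of $\xi_1$. The path is a dependency graph, and $P(|Z_i|>x)\sim(1+|\theta|^\alpha)P(|\xi_1|>x)$. Lemma \ref{lem:RV} gives $\beta_4\asymp nP(|\xi_1|>\sqrt n)\sim n^{1-\alpha/2}l(\sqrt n)$. By Theorem \ref{thm:dep}, it suffices to show $\sigma^2\ge cp\beta_4$.

Let $\xi_{ks}$ be the $k$th innovation of observation $s$. These variables are independent, so
\[
\sigma^2\ge\sum_{k=3}^{p-1}\sum_{s=1}^n\var\{\E(T\mid\xi_{ks})\}.
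\]
In a nonadjacent pair, one column is independent of the other column and $\xi_{ks}$ jointly. So $\E(r_{ij}^2\mid\xi_{ks})=1/N$ for such pairs. Hence $\E(T\mid\xi_{ks}=x)$ is a constant plus $2q_n(x)$, where
\[
q_n(x)=\E(r_{k-2,k-1}^2+r_{k-1,k}^2+r_{k,k+1}^2\mid\xi_{ks}=x).
\]
Fix a large $K$. By the law of large numbers, $q_n(x)\to3\theta^2/(1+\theta^2)^2\le3/4$, uniformly for $|x|\le K$. For $|x|\ge K\sqrt n$, the centered columns $k-1$ and $k$ equal $\theta x$ and $x$ times the $s$th column of $\Pi$, plus vectors of mean square norm $O(n)$. So $q_n(x)\ge7/8$ if $K$ is large enough. Therefore, for large $n$,
\[
\var\{q_n(\xi_{ks})\}\ge cP(|\xi_1|\le K)P(|\xi_1|\ge K\sqrt n)\ge c\beta_4/n.
\]
Summing over $k$ and $s$ completes the proof.
\end{proof}

\end{document}
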